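\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\I}{\mathbf I}
\newcommand{\E}{\mathbf E}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Sparse Recovery, Spherical Codes and the Limits of a Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed Sensing, Semidefinite Programming, Spherical Codes, Approximate Rank.}
\subjclass[2020]{94A12, 90C22, 52C17}

\begin{abstract}
We prove a lower bound, valid for every $m\times n$ matrix with $n\geq4m$, on
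d'Aspremont's semidefinite relaxation for the diameter of a section of the $\ell_1$ ball.
The relaxation never certifies recovery of all signals beyond cardinality
$O(\sqrt{k^*\log 2k^*})$, where $k^*=\max\{1,m/\log(n/m)\}$ is the optimal order.
For symmetric matrices with unit diagonal and off-diagonal entries of small magnitude,
the proof extends Alon's theorem and the first Kabatiansky--Levenshtein bound from the
rank to the number of positive eigenvalues. We also find, up to constants, the cardinality
of random signals whose recovery follows from $n$ and the value of the relaxation alone.
\end{abstract}
\maketitle

\section{Introduction}
A sparse signal $u\in\R^n$ is observed through $Au$, where $A\in\R^{m\times n}$ and $m<n$.
It is decoded by the linear program
\begin{equation}\label{eq:l1}
\begin{array}{ll}
\mbox{minimize} & \|x\|_1\\
\mbox{subject to} & Ax=Au.
\end{array}
\end{equation}
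The outcome depends on the section $K=\{x:Ax=0,\ \|x\|_1\leq1\}$. Every signal supported
on a set $T$ is the unique solution of~\eqref{eq:l1} as soon as $\|x_T\|_1<1/2$ on $K$.
Write $S(A)=\max_K\|x\|_2$ and $\alpha_1(A)=\max_K\|x\|_\infty$. The second quantity is
computed by linear programming. To bound the first, \citet{dA11} introduced
\begin{equation}\label{eq:sdp}
SDP(A)=\max\{\Tr X:\ AX=0,\ \|X\|_1\leq1,\ X\succeq0\},
\end{equation}
where $\|X\|_1$ is the sum of the magnitudes of the entries. His Lemmas 4.1 and 4.2 give
\begin{equation}\label{eq:chain}
\alpha_1(A)^2\leq S(A)^2\leq SDP(A)\leq\alpha_1(A)\leq S(A).
\end{equation}
The relaxation thus certifies recovery of all signals of cardinality below
$1/(4\,SDP(A))$, while $S(A)$ itself would give $1/(4S(A)^2)$. At most a square root is lost.

We study how much of this loss can be avoided. Section~\ref{s:limits} contains the main
result: up to a logarithm of the optimal threshold, no choice of matrix avoids it, at any
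aspect ratio $n/m\geq4$. Section~\ref{s:geom} draws consequences for spherical codes and
approximate rank. Section~\ref{s:weak} turns to random signals. There, a bound
$SDP(A)\leq\sigma\leq1$ guarantees recovery up to a cardinality of order
\begin{equation}\label{eq:kappa}
\kappa(n,\sigma)=\min\left\{n,\ \max\left\{\frac1\sigma,\
\frac{1}{\sigma^2\log(2+n\sigma^2)}\right\}\right\},
\end{equation}
and we build matrices showing that this order is optimal for all $n$ and $\sigma$.

Below, $c,C>0$ are absolute constants which may change between occurrences, logarithms are
natural, and $\circ$ is the Schur product.

\section{Limits of performance}\label{s:limits}
\citet[Prop.\,4.5]{dA11} shows that~\eqref{eq:sdp} cannot certify more than $O(\sqrt m)$
nonzero coefficients when $n=2m$, hence when $n\geq2m$ by discarding columns. The same
limit appears in \citet{JN11}, \citet{dAEG11} and \citet{BdA18}. It does not decrease
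with $n$, whereas the optimal threshold does. For $\log n\geq\sqrt m$, it even leaves open
that the relaxation certifies the optimal order on a well chosen matrix.

Lower bounds that grow with $n$ are known for $\alpha_1(A)$ \citep{Gl86,Al09}. They do
not settle the question, since~\eqref{eq:chain} transfers them to $SDP(A)$ only after
squaring. We need feasible points of~\eqref{eq:sdp} itself. The one used by \citet{dA11}
is the projector on the nullspace. Ours are Schur products of projectors associated with
polynomials of higher degree.

\subsection{Polynomial subspaces}
Let $A_1,\ldots,A_n\in\R^m$ be the columns of $A$. Given weights $w\in\R^n\setminus\{0\}$
and an integer $a\geq0$, define
\[
V_a=\{(w_ip(A_i))_{i\leq n}:\ p\mbox{ a polynomial on $\R^m$ of degree at most }a\}.
\]
These subspaces of $\R^n$ are nested. We write $\Pi_a$ for the orthogonal projector on
$V_a$ and $D_a\geq1$ for its dimension. The first lemma is a classical property of Hilbert
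functions, going back to \citet{Ma27}.

\begin{lemma}\label{lem:growth}
For all $a\geq0$, we have $(a+1)D_{a+1}\leq(m+a+1)D_a$.
\end{lemma}
\begin{proof}
The space $V_a$ is spanned by the monomials of degree exactly $a$ in $m+1$ variables,
evaluated at the points $(1,A_i)$ and weighted by $w$. Order the monomials of each degree
lexicographically. Call one \emph{standard} if its vector is not in the span of the vectors
of smaller monomials of that degree. There are $D_a$ standard monomials of degree $a$.

Multiplication by a variable preserves both the order and linear relations, so every
divisor of a standard monomial is standard. Let $\gamma$ and $\beta$ range over the
exponent vectors of standard monomials of degrees $a+1$ and $a$. Each pair $(\gamma,l)$ with
$\gamma_l>0$ gives a distinct pair $(\beta,l)=(\gamma-e_l,l)$, so
\[
(a+1)D_{a+1}=\sum_\gamma\sum_{l=0}^m\gamma_l
\leq\sum_\beta\sum_{l=0}^m(\beta_l+1)=(a+m+1)D_a.\qedhere
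\]
\end{proof}

The weights serve to make the projectors small on the diagonal. The next lemma is a form
of the leverage score reweighting of \citet{CL15}, and its proof follows the scaling
arguments of \citet{Ba98} and \citet{Fo02}.

\begin{lemma}\label{lem:weights}
Let $t\geq0$ be an integer and $\delta\in(0,1)$. If $\binom{m+t}{m}<\delta n$, there is a
$w\neq0$ such that $(\Pi_a)_{ii}\leq\delta$ for all $i$ and all $a\leq t$.
\end{lemma}
\begin{proof}
Let $b_i\neq0$ list the monomials of degree at most $t$ evaluated at $A_i$. For
$J\subset\{1,\ldots,n\}$, let $\rk J$ be the rank of $(b_i)_{i\in J}$, and set
$g(J)=\rk J-\delta|J|$. The full set has $g<0$, so we can pick an inclusion minimal $J$
with $g(J)<0$. It is nonempty. Working in the span of $(b_i)_{i\in J}$, consider
\[
F(y)=\log\det\Big(\sum_{i\in J}e^{y_i}b_ib_i^T\Big)-\delta\sum_{i\in J}y_i,
\qquad y\in(-\infty,0]^J.
\]
Given $y$, set $J_s=\{i\in J:y_i\geq-s\}$. A basis $B\subset J$ chosen greedily in
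decreasing order of $y_i$ satisfies $|B\cap J_s|=\rk J_s$ for all $s\geq0$. By the
Cauchy--Binet formula, there is a number $M$ independent of $y$ such that
\[
F(y)+M\geq\sum_{i\in B}y_i-\delta\sum_{i\in J}y_i
=\int_0^\infty\big(g(J_s)-g(J)\big)\,ds\geq|g(J)|\,\|y\|_\infty.
\]
The last step uses $g\geq0$ on proper subsets of $J$. Hence $F$ has a minimizer $y$.
Every coordinate of $y$ may be decreased, so $\partial_iF(y)\leq0$ for $i\in J$.

Take $w_i=e^{y_i/2}$ on $J$ and $w_i=0$ elsewhere. Then
$(\Pi_t)_{ii}=\partial_iF(y)+\delta\leq\delta$ on $J$, and $(\Pi_t)_{ii}=0$ elsewhere.
Finally, $\Pi_a\preceq\Pi_t$ for $a\leq t$.
\end{proof}

\subsection{Feasible points}
Each pair of degrees produces a positive semidefinite matrix with range in the nullspace.

\begin{lemma}\label{lem:schur}
For $a<b$, the matrix $X_{a,b}=\Pi_a\circ(\I-\Pi_b)$ satisfies $X_{a,b}\succeq0$ and
$AX_{a,b}=0$.
\end{lemma}
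\begin{proof}
Positivity is the Schur product theorem. If $f$ is a row of $A$, then $\diag(f)$ maps
$V_a$ into $V_{a+1}\subset V_b$. Therefore
\[
f^TX_{a,b}f=\|(\I-\Pi_b)\diag(f)\Pi_a\|_F^2=0,
\]
and positivity gives $X_{a,b}f=0$.
\end{proof}

The trace of $X_{a,b}$ is close to $D_a$, while its off-diagonal entries have total
magnitude at most $\sqrt{D_aD_b}$. Consecutive degrees thus give a ratio of about
$\sqrt{D_a/D_{a+1}}$. We gain up to another factor two by mixing several degrees with
geometric weights, as in the proof by \citet{Br81} that volume growth controls the bottom
of the spectrum.

\begin{theorem}\label{th:main}
Let $j,R\geq1$ be integers and $\delta\in(0,1)$. If $\delta n>\binom{m+j+R-1}{m}$, then
every $A\in\R^{m\times n}$ satisfies
\begin{equation}\label{eq:main}
SDP(A)\geq\frac{\theta}{1+\theta},\qquad\mbox{where}\quad
\theta=(1-\delta)\,\frac{R}{R+1}\,\frac{2\sqrt{j(m+j)}}{m+2j}.
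\end{equation}
\end{theorem}
\begin{proof}
Set $t=j+R-1$ and $r=\sqrt{j/(m+j)}$, and take $w$ from Lemma~\ref{lem:weights}. All
degrees below range over $\{j-1,\ldots,t\}$. Define
\[
X=\sum_{a<b,\ b-a\text{ odd}}r^{a+b}X_{a,b},\qquad
\Phi_0=\sum_{a\text{ even}}r^a\Pi_a,\qquad
\Phi_1=\sum_{a\text{ odd}}r^a\Pi_a,
\]
and, summing over ordered pairs,
\[
U=\sum_{a-b\text{ odd}}r^{a+b}D_{\min(a,b)},\qquad
W=\sum_{a-b\text{ even}}r^{a+b}D_{\min(a,b)}.
\]
Lemma~\ref{lem:schur} gives $X\succeq0$ and $AX=0$. The choice of $w$ gives
$\Tr X_{a,b}\geq(1-\delta)D_a$, so
\begin{equation}\label{eq:trace}
\Tr X\geq(1-\delta)U/2>0.
\end{equation}
Off the diagonal, $X$ agrees with $-\Phi_0\circ\Phi_1$. Since
$\Tr(\Pi_a\Pi_b)=D_{\min(a,b)}$, we get
\begin{equation}\label{eq:off}
\sum_{i\neq i'}|X_{ii'}|\leq\frac{\|\Phi_0\|_F^2+\|\Phi_1\|_F^2}{2}=\frac W2.
\end{equation}

It remains to compare $U$ and $W$. Put $E_s=r^{2(t-s)}D_{t-s}$ for $0\leq s\leq R$.
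Lemma~\ref{lem:growth} gives $r^2D_{a+1}\leq D_a$ for $a\geq j-1$, so $E_s$ is positive
and nondecreasing in $s$. Grouping pairs by their smaller degree, we have
$U=\sum_sE_s\nu_s$ and $W=\sum_sE_s\mu_s$, with
\[
\nu_s=2\sum_{1\leq i\leq s,\ i\text{ odd}}r^i,\qquad
\mu_s=1+2\sum_{1\leq i\leq s,\ i\text{ even}}r^i.
\]
The difference $\Delta_s=\mu_s-\frac{1+r^2}{2r}\nu_s$ equals $r^s$ for even $s$ and
$-r^{s+1}$ for odd $s$. We claim that
\begin{equation}\label{eq:tails}
\sum_{s=p}^R\Delta_s\leq\frac1{R+1}\sum_{s=p}^R\mu_s,\qquad 0\leq p\leq R.
\end{equation}
On the left, each term with even index $s>p$ cancels the preceding one. The sum is thus
at most zero when $p$ is odd, and at most $r^p$ when $p$ is even. In the second case,
\[
\sum_{s=p}^R\mu_s\geq(R+1-p)\mu_p\geq(R+1-p)(p+1)r^p\geq(R+1)r^p,
\]
which proves~\eqref{eq:tails}.

Multiply~\eqref{eq:tails} by $E_p-E_{p-1}\geq0$, with $E_{-1}=0$, and sum over $p$. This
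yields $W-\frac{1+r^2}{2r}U\leq W/(R+1)$, that is
\[
U\geq\frac{R}{R+1}\,\frac{2r}{1+r^2}\,W=\frac{\theta}{1-\delta}\,W.
\]
With~\eqref{eq:trace} and~\eqref{eq:off}, we obtain $\|X\|_1\leq(1+1/\theta)\Tr X$. The
point $X/\|X\|_1$ is feasible in~\eqref{eq:sdp} and has the required value.
\end{proof}

\subsection{Certified thresholds}
For $j=R=1$, Theorem~\ref{th:main} is the known $O(\sqrt m)$ limit. Letting the degree grow
brings in the number of columns.

\begin{proposition}\label{prop:order}
Suppose $n\geq4m$ and $0<\epsilon\leq1/2$. If $A\in\R^{m\times n}$ satisfies
$SDP(A)\leq\epsilon/(1+\epsilon)$, then
\[
\log n\leq C\epsilon^2m\log(1/\epsilon).
\]
\end{proposition}
\begin{proof}
Theorem~\ref{th:main} with $j=R=1$ and $\delta=3/4$ gives $\epsilon\geq1/(12\sqrt m)$. Now
take $j=\lceil\epsilon^2m\rceil$, $R=7$ and $\delta=1/8$. The last factor
in~\eqref{eq:main} increases with $j$, so
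\[
\theta\geq\frac{49}{64}\cdot\frac{2\epsilon\sqrt{1+\epsilon^2}}{1+2\epsilon^2}>\epsilon.
\]
The hypothesis of the theorem must therefore fail. With $J=j+6$, this means
$n\leq8\binom{m+J}{J}\leq8(e+em/J)^J$. The first step gives
$\epsilon^2m\leq J\leq C\epsilon^2m$, and we conclude by taking logarithms.
\end{proof}

For $n\geq4m$, set $k^*=\max\{1,m/\log(n/m)\}$. By \citet{Ka77} and \citet{GG84}, the
largest value of $S(A)^{-2}$ over $m\times n$ matrices lies between $ck^*$ and $Ck^*$.

\begin{corollary}\label{cor:threshold}
For all $n\geq4m$,
\[
c\sqrt{k^*}\ \leq\ \max_{A\in\R^{m\times n}}\frac1{SDP(A)}\ \leq\ C\sqrt{k^*\log 2k^*}.
\]
\end{corollary}
\begin{proof}
The first inequality follows from $SDP(A)\leq S(A)$. For the second, we may assume
$SDP(A)\leq1/3$. Apply Proposition~\ref{prop:order} with $\epsilon=SDP(A)/(1-SDP(A))$. Then
$y=\epsilon^{-2}\geq4$ satisfies $y/\log y\leq Cm/\log n\leq Ck^*$, hence
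$y\leq Ck^*\log2k^*$. Finally, $1/SDP(A)=1+\sqrt y$.
\end{proof}

When $\log n=\sqrt m$, for example, the best matrices recover $c\sqrt m$ coefficients, and
the relaxation certifies at most $O(m^{1/4}\sqrt{\log m})$ on any matrix.

The logarithm in Corollary~\ref{cor:threshold} cannot be dropped. For $q\geq4$ a power of
two, the union of $q$ of the bases in Section~\ref{ss:examples} has $m=q^2$, $n=q^3$ and
$\alpha_1(A)\leq1/q$, which matches the upper bound. We do not know which side is tight for
general $n$.

\section{Geometric bounds}\label{s:geom}
The Gram matrix of $n$ nearly orthogonal unit vectors in $\R^m$ is positive semidefinite,
has rank at most $m$, and is entrywise close to the identity. For inner products at most
$\epsilon\in(0,1)$, the first bound of \citet{KL78} reads
$\log n\leq(H(\epsilon)+o(1))m$ as $m\to\infty$, where
\[
H(\epsilon)=(1+\rho)\log(1+\rho)-\rho\log\rho,\qquad
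\rho=\frac12\left(\frac1{\sqrt{1-\epsilon^2}}-1\right).
\]
\citet{Al09} proved a bound of the same order for small $\epsilon$ assuming only that the
rank is at most $m$. We now show that the matrix may have any number of negative
eigenvalues, of any size, with no loss in the exponent $H(\epsilon)$.

\begin{theorem}\label{th:inertia}
Let $M$ be a symmetric $n\times n$ matrix with $M_{ii}\geq1$ for all $i$ and
$|M_{ii'}|\leq\epsilon$ for $i\neq i'$. Suppose $M$ has at most $m$ positive eigenvalues.
\begin{enumerate}
\item[(i)] If $0<\epsilon\leq1/2$, then
$\displaystyle m\geq c\min\Big\{n,\frac{\log n}{\epsilon^2\log(1/\epsilon)}\Big\}$.
\item[(ii)] For fixed $\epsilon\in(0,1)$, we have $\log n\leq(H(\epsilon)+o(1))m$ as
$m\to\infty$.
\end{enumerate}
The bound in (ii) also holds for every $A\in\R^{m\times n}$ with
$SDP(A)\leq\epsilon/(1+\epsilon)$.
\end{theorem}
\begin{proof}
We may assume $n\geq4m$. Choose $A\in\R^{m\times n}$ whose rows span the eigenvectors of
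$M$ with positive eigenvalue. Then $M$ is negative semidefinite on the nullspace of $A$,
so every feasible $X$ in~\eqref{eq:sdp} satisfies
\[
0\geq\Tr(MX)\geq\Tr X-\epsilon(1-\Tr X).
\]
Hence $SDP(A)\leq\epsilon/(1+\epsilon)$, and Proposition~\ref{prop:order} gives (i).

For (ii) and the last claim, note that $2\sqrt{\rho(1+\rho)}/(1+2\rho)=\epsilon$. Fix
$\rho'>\rho$ and take $j=\lceil\rho'm\rceil$. We can choose $R$ and $\delta$, independent
of $m$, so that $\theta>\epsilon$ in~\eqref{eq:main}. Theorem~\ref{th:main} then forces
\[
\log n\leq\log\binom{m+j+R-1}{m}+\log\frac1\delta
=\big((1+\rho')\log(1+\rho')-\rho'\log\rho'+o(1)\big)m.
\]
We conclude by letting $\rho'$ decrease to $\rho$.
\end{proof}

If $B$ has rank $m$, the quadratic form of $(B+B^T)/2$ vanishes on a subspace of
codimension $m$. Theorem~\ref{th:inertia} thus contains Alon's theorem, including its
nonsymmetric case. Alon's proof bounds the rank of the Schur powers of $M$. That step has no
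analogue for the number of positive eigenvalues, because products of negative terms are
positive.

Even for matrices of rank $m$, the best earlier exponent we know of comes from the polytope
approximations of \citet{Ba14}, which also use polynomial spaces and reweighting. It
behaves like $(e/2)\epsilon^2\log(1/\epsilon)$ as $\epsilon\to0$, while
$H(\epsilon)\sim(1/2)\epsilon^2\log(1/\epsilon)$. Sharper bounds are known for spherical
codes, but to our knowledge none removes the factor $\log(1/\epsilon)$, which is the gap
left in Corollary~\ref{cor:threshold}.

Since negative eigenvalues are free, the identity can be replaced by any matrix above it.

\begin{corollary}\label{cor:rank}
Let $G\succeq\I$ be an $n\times n$ matrix and $0<\epsilon\leq1/3$. Every matrix $B$ with
$|B_{ii'}-G_{ii'}|\leq\epsilon$ for all $i,i'$ has rank at least
$c\min\{n,\log n/(\epsilon^2\log(1/\epsilon))\}$.
\end{corollary}
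\begin{proof}
The matrix $M=(\I-G+(B+B^T)/2)/(1-\epsilon)$ has diagonal entries at least one and other
entries of magnitude at most $\epsilon/(1-\epsilon)\leq1/2$. It is negative semidefinite on
the nullspace of $B$, so Theorem~\ref{th:inertia}(i) applies with $m$ equal to the rank of $B$.
\end{proof}

Alon's lower bound on the dimension needed to preserve inner products concerns orthonormal
vectors, and \citet{LN17} remove its logarithmic loss for a specially built set. After
rescaling, Corollary~\ref{cor:rank} gives Alon's bound for \emph{every} family of unit
vectors whose Gram matrix has smallest eigenvalue at least a fixed $\eta>0$, when
$\epsilon\leq\eta/3$ and with a constant depending on $\eta$.

\section{Weak recovery conditions}\label{s:weak}
We now use the random model of \citet[\S3]{dA11}. The coefficients of $u$ are independent,
equal to $+1$ and to $-1$ with probability $k/2n$ each, and zero otherwise. Proposition~3.2
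of that paper, combined with~\eqref{eq:chain}, certifies recovery for $k$ of order
$1/SDP(A)$. The next result shows exactly how far this order can be raised.

\begin{theorem}\label{th:weak}
Let $0<\sigma\leq1$, and let $\kappa=\kappa(n,\sigma)$ be defined in~\eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] Suppose $SDP(A)\leq\sigma$ and $k\leq c\kappa$. With probability at least
$1-e^{-1/(72\sigma)}$, every signal with the same support as $u$ is recovered
by~\eqref{eq:l1}.
\item[(ii)] Suppose $C\kappa\leq k\leq n$. There is a matrix $A$ with $n$ columns and
$SDP(A)\leq\alpha_1(A)\leq\sigma$ such that, with probability at least $1-e^{-1/\sigma}$,
the signal $u$ does not solve~\eqref{eq:l1}.
\end{enumerate}
\end{theorem}

For random signals, the square root loss thus disappears when $n$ is of order
$\sigma^{-2}$, and it is back in full once $\log n$ is of order $1/\sigma$.

Earlier guarantees beyond the square root rest on other hypotheses. \citet{Tr08} and
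\citet{CP09} bound the coherence and the spectral norm of $A$, and \citet{BMW13} its
coherence and mean square coherence. More recent work treats randomly subsampled unitary
matrices \citep{Ch26}, or derives Gaussian phase transitions from a condition on the row
space projector \citep{Pr27}. \citet{dAEK10} obtain tractable conditions by placing a
distribution on the nullspace instead of the signal.

\subsection{Sufficient condition}
The relaxation bounds the trace of the covariance of any random vector in $K$ by the
$\ell_1$ norm of that covariance. We reduce this norm by conditioning, as in the correlation
rounding of \citet{BRS11} and \citet{RT12}. The samples we condition on are those of
Maurey's empirical method, and we chain them using mutual information, as in \citet{AAV18}.

Let $\xi\in\{0,1\}^n$ indicate the support of $u$, set $p=k/n$, and define
$F(\xi)=\max_{x\in K}\xi^T|x|$. Fix a maximizer $x=x(\xi)$ with $\|x\|_1=1$. Given $\xi$,
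draw independent vectors $Y_1,Y_2,\ldots$, equal to $\sign(x_i)e_i$ with probability
$|x_i|$. We write
\[
Y^j=(Y_1,\ldots,Y_j),\qquad v_j=\E\big\|x-\E[x\,|\,Y^j]\big\|_2^2,\qquad
\psi(j)=\log(3en/j),
\]
and $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:info}
Suppose $SDP(A)\leq\sigma$. Then $I(\xi;Y^j)\leq j\psi(j)$ for $1\leq j\leq n$, and
$v_{J-1}\leq3\sigma\sqrt{\psi(J)/J}$ for every power of two $J\leq n$.
\end{lemma}
\begin{proof}
Given the multiset of the first $j$ samples, their order is independent of $\xi$. This
multiset takes at most $\binom{2n+j-1}{j}\leq(3en/j)^j$ values, which proves the first claim.

Let $X$ be the covariance matrix of $x$ given $Y^j$. Since $X\succeq0$ and $AX=0$, we have
$\Tr X\leq\sigma\|X\|_1$. The matrix $X$ is also the conditional cross covariance of
$Y_{j+1}$ and $Y_{j+2}$. So $\|X\|_1$ is at most the $\ell_1$ distance between their
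conditional joint law and the product of its marginals.

Set $h_j=I(\xi;Y_{j+1}\,|\,Y^j)\geq0$. The samples are i.i.d.\ given $\xi$, so the
inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:pinsker}
h_j-h_{j+1}=I(Y_{j+1};Y_{j+2}\,|\,Y^j)\geq\frac12\E\|X\|_1^2\geq\frac{v_j^2}{2\sigma^2}.
\end{equation}
In particular $h_j$ is nonincreasing, and the chain rule gives
$h_{j-1}\leq I(\xi;Y^j)/j\leq\psi(j)$. The sequence $v_j$ is nonincreasing too. For $J\geq2$,
summing~\eqref{eq:pinsker} from $J/2-1$ to $J-1$ yields
\[
\frac{Jv_{J-1}^2}{4\sigma^2}\leq\psi(J/2)\leq2\psi(J).
\]
For $J=1$, we use $v_0\leq S(A)^2\leq\sigma$.
\end{proof}

\begin{proposition}\label{prop:mean}
If $SDP(A)\leq\sigma$ and $1\leq k\leq n$, then
$\E F\leq k/n+C\big(\sigma^2k\log(en/k)\big)^{1/4}$.
\end{proposition}
\begin{proof}
Set $L=\log(e/p)$. The relative entropy of two Bernoulli laws satisfies
\begin{equation}\label{eq:kl}
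\kl(z,p)\geq L(z-p)^2/5,\qquad z\in[0,1].
\end{equation}
For $p\geq e^{-4}$, this follows from Pinsker's inequality. For $p<e^{-4}$, we have
$\kl(z,p)\geq(z-p)^2/(2\sqrt p)$ when $z\leq\sqrt p$, by Taylor's formula, and
$\kl(z,p)\geq z\log(z/p)-z$ when $z>\sqrt p$. Both bounds are at least
$(z-p)^2\log(1/p)/4$, which gives~\eqref{eq:kl}.

Choose $b$ with $2^b\leq k<2^{b+1}$. Let $x^{(s)}=\E[x\,|\,Y^{2^s-1}]\in K$ and
$y_s=|x^{(s+1)}|-|x^{(s)}|$. Since $x^{(0)}$ is deterministic,
\[
\E F\leq p+\sum_{s=0}^{b-1}\E(\xi-p\mathbf1)^Ty_s+\E\,\xi^T|x-x^{(b)}|.
\]
Fix $s<b$, and let $j=2^{s+1}-1$ and $\hat\xi=\E[\xi\,|\,Y^j]$. By~\eqref{eq:kl}, the
independence of the $\xi_i$ and Lemma~\ref{lem:info},
\[
\frac L5\,\E\|\hat\xi-p\mathbf1\|_2^2\leq\sum_iI(\xi_i;Y^j)\leq I(\xi;Y^j)
\leq2^{s+1}\psi(2^s).
\]
The vector $y_s$ is a function of $Y^j$, and $\E\|y_s\|_2^2\leq v_{2^s-1}$. Using
Cauchy--Schwarz, Lemma~\ref{lem:info} and $\psi(2^s)\leq3(1+b-s)L$, we get
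\[
\E(\xi-p\mathbf1)^Ty_s=\E(\hat\xi-p\mathbf1)^Ty_s\leq C(\sigma^22^sL)^{1/4}(1+b-s)^{3/4}.
\]
These terms sum to at most $C(\sigma^2kL)^{1/4}$. The same bound holds for
$\E\,\xi^T|x-x^{(b)}|\leq\sqrt{kv_{2^b-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}(i)]
We first check that $\E F\leq1/6$ when $c$ is small. By~\eqref{eq:chain}, we always have
$\E F\leq\sqrt{k\sigma}$. This suffices if $k\leq c/\sigma$. It also suffices if $k<1$,
since $\kappa\leq2/\sigma^2$ then gives $k\sigma\leq\sqrt k\,\sigma\leq\sqrt{2c}$. In the
remaining case, $1\leq k\leq cn$ and $z=\sigma^2k\leq c/\log(2+n\sigma^2)\leq2c$, so
\[
\sigma^2k\log(en/k)\leq z\log(2+n\sigma^2)+z\log(e/z)
\]
tends to zero with $c$, and Proposition~\ref{prop:mean} applies.

The function $F$ is convex and $\sqrt\sigma$-Lipschitz on $[0,1]^n$. For such a function of
independent variables, $\Prob[F>\E F+t]\leq e^{-t^2/2\sigma}$ \citep[Th.\,6.10]{BLM13}.
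Taking $t=1/6$ gives $F\leq1/3$ with the stated probability.
\end{proof}

\subsection{Matching examples}\label{ss:examples}
Let $q$ be a power of two, and index the coordinates of $\R^{q^2}$ by the affine plane over
$\mathbb F_q$. Placing a normalized Hadamard basis on each line of a parallel class gives
an orthonormal basis of $\R^{q^2}$. Nonparallel lines meet exactly once, so vectors from two
of these $q+1$ bases have inner product $\pm1/q$ \citep{WB05}.

Suppose $q\geq1/\sigma$ and $2\leq2h\leq q$. Let the \emph{light} vectors $a_t$ run over $h$
of the bases, and the \emph{heavy} vectors $b_i$ over $h$ others. Let $A$ have columns $a_t$
and $\sigma q\,b_i$. The inner product of $Ax=0$ with $a_t$ gives
$|x_t|\leq\sigma\|x\|_1$, and that with $b_i$ gives $|x_i|\leq\|x\|_1/q$. Hence
$\alpha_1(A)\leq\sigma$.

The next lemma shows that a random sum of light columns can be written cheaply using the
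heavy columns most correlated with it. We write $N(v)=\min\{\|x\|_1:Ax=v\}$.

\begin{lemma}\label{lem:absorb}
Let $z$ be uniform on $\{-1,1\}^d$, and suppose
$\pi=\Prob[|\sum_lz_l|\geq16/\sigma]\geq2/h$. Let $v=\sum_{l=1}^d\varepsilon_la_{t_l}$,
where the signs $\varepsilon_l$ and the light indices $t_l$ are independent and uniform.
Then $\E N(v)\leq d/8$.
\end{lemma}
\begin{proof}
Set $f(z)=\gamma\sign(\sum_lz_l)$ when $|\sum_lz_l|\geq16/\sigma$, and $f(z)=0$ otherwise.
Choose $\gamma>0$ so that $\E[f(z)\sum_lz_l]=d$. Then
\[
\E|f|=\gamma\pi\leq\frac{\sigma d}{16},\qquad
(\E f^2)^{1/2}=\gamma\sqrt\pi\leq\frac{\sigma d}{16\sqrt\pi}.
\]
Since $f$ is odd and symmetric, $g(z)=f(z)-\sum_lz_l$ has only Walsh coefficients of odd
degree at least three, and $\E g^2\leq\E f^2$.

For each heavy index $i$, the vector $z^i$ with entries
$z^i_l=q\varepsilon_lb_i^Ta_{t_l}$ is uniform on $\{-1,1\}^d$. From
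$\sum_ib_ib_i^T=h\I$ we get
\[
qh\,v=\sum_if(z^i)b_i-\zeta,\qquad\mbox{where}\quad\zeta=\sum_ig(z^i)b_i.
\]
Let $G_{ii'}=b_i^Tb_{i'}$. The pairs $(z^i_l,z^{i'}_l)$ are independent for different $l$,
and have correlation $G_{ii'}$ because $\E a_{t_l}a_{t_l}^T=\I/q^2$. Therefore
\[
\E\|\zeta\|_2^2=\sum_{i,i'}\sum_{J\subset\{1,\ldots,d\}}\hat g(J)^2G_{ii'}^{|J|+1}
\leq\E f^2\sum_{i,i'}G_{ii'}^4\leq(hq^2+h^2)\E f^2\leq2hq^2\,\E f^2.
\]
We have $N(b_i)\leq1/(\sigma q)$, and expanding $\zeta$ in one heavy basis gives
$N(\zeta)\leq\|\zeta\|_2/\sigma$. As there are $hq^2$ heavy vectors,
\[
\E N(v)\leq\frac1\sigma\Big(\E|f|+\sqrt{2\E f^2/h}\Big)
\leq\frac d{16}\Big(1+\sqrt{2/(h\pi)}\Big)\leq\frac d8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}(ii)]
We start by choosing the parameters. Set $y=n\sigma^2$. Since $C\kappa\leq n$, the second
term attains the minimum in~\eqref{eq:kappa} and $y\log(2+y)\geq C$. We may thus assume that
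$y$ is large. Let $q$ be the smallest power of two with $q\geq\max\{1/\sigma,n^{1/3}\}$,
and let $h=\lfloor n/2q^2\rfloor$. Then
\[
2h\leq q,\qquad h\geq\lfloor y^{1/3}/8\rfloor\geq22,\qquad hq^2\geq n/4.
\]
We use the matrix above, completed to $n$ columns by a direct sum with an identity matrix.
This leaves $\alpha_1(A)$ unchanged. Set
\[
B=\min\{\lfloor\log_{11}(h/2)\rfloor,\lceil1/\sigma\rceil\},\qquad
b=\lceil(32/\sigma B)^2\rceil,\qquad d=Bb.
\]
Then $512/\sigma\leq d\leq C_0\kappa$ for an absolute constant $C_0$. Taking $C\geq8C_0$
ensures $8d\leq k\leq n$.

By the Paley--Zygmund inequality, a sum of $b$ random signs is at least $\sqrt b/2$ with
probability at least $3/32>1/11$. A sum of $d$ signs is then at least
$B\sqrt b/2\geq16/\sigma$ with probability at least $11^{-B}\geq2/h$. Hence
Lemma~\ref{lem:absorb} applies.

Let $\tilde u=\sum_l\varepsilon_le_{t_l}$, so that $A\tilde u=v$. Counting the indices
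drawn exactly once gives $\E\|\tilde u\|_1\geq d(1-4d/n)\geq d/2$. Changing one pair
$(\varepsilon_l,t_l)$ changes $N(v)$ and $\|\tilde u\|_1$ by at most two. The bounded
differences inequality then shows that
\[
N(v)\leq d/4<\|\tilde u\|_1
\]
with probability at least $1-2e^{-d/128}$. On this event, $\tilde u$ is not an $\ell_1$
minimizer for its own observations.

It remains to pass from $\tilde u$ to $u$. A signal $z$ with support $T$ fails to be a
minimizer exactly when $\sign(z)^Tx>\|x_{T^c}\|_1$ for some $x$ in the nullspace. This
inequality survives any extension of the sign pattern to a larger support.

The number $s$ of nonzero light coefficients of $u$ is binomial with mean at least
$k/4\geq2d$, so $\Prob[s<d]\leq e^{-d/4}$. The vector $\sign(\tilde u)$ has at most $d$
nonzero entries, and its law is invariant under signed permutations of the light indices.
Given $s\geq d$, we can therefore generate $u$ by extending $\sign(\tilde u)$ at random.
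So $u$ fails to solve~\eqref{eq:l1} with probability at least
$1-3e^{-d/128}\geq1-3e^{-4/\sigma}\geq1-e^{-1/\sigma}$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem[Alon(2009)]{Al09} N. Alon. Perturbed identity matrices have high rank: proof and
applications. \emph{Combin. Probab. Comput.}, 18, 2009.
\bibitem[arXiv:2612.44452(2027)]{Pr27} A projection criterion for Gaussian phase
transitions in basis pursuit. Preprint, arXiv:2612.44452, 2027.
\bibitem[Asadi et~al.(2018)]{AAV18} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual
information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Barak et~al.(2011)]{BRS11} B. Barak, P. Raghavendra and D. Steurer. Rounding
semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem[Barg et~al.(2013)]{BMW13} A. Barg, A. Mazumdar and R. Wang. Random
subdictionaries and coherence conditions for sparse signal recovery. arXiv:1303.1847, 2013.
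\bibitem[Barr\'e and d'Aspremont(2018)]{BdA18} M. Barr\'e and A. d'Aspremont. An $M^*$
proxy for sparse recovery performance. arXiv:1810.02748, 2018.
\bibitem[Barthe(1998)]{Ba98} F. Barthe. On a reverse form of the Brascamp--Lieb
inequality. \emph{Invent. Math.}, 134, 1998.
\bibitem[Barvinok(2014)]{Ba14} A. Barvinok. Thrifty approximations of convex bodies by
polytopes. \emph{Int. Math. Res. Not.}, 2014.
\bibitem[Boucheron et~al.(2013)]{BLM13} S. Boucheron, G. Lugosi and P. Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Brooks(1981)]{Br81} R. Brooks. A relation between growth and the spectrum of the
Laplacian. \emph{Math. Z.}, 178, 1981.
\bibitem[Cand\`es and Plan(2009)]{CP09} E. Cand\`es and Y. Plan. Near-ideal model
selection by $\ell_1$ minimization. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Chen et~al.(2026)]{Ch26} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A linear
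sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557, 2026.
\bibitem[Cohen et~al.(2015)]{CL15} M. Cohen, Y.~T. Lee, C. Musco, C. Musco, R. Peng and
A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[d'Aspremont(2011)]{dA11} A. d'Aspremont. Sparse recovery, Kashin decomposition
and conic programming. arXiv:1101.3027, 2011.
\bibitem[d'Aspremont and El~Ghaoui(2011)]{dAEG11} A. d'Aspremont and L. El~Ghaoui. Testing
the nullspace property using semidefinite programming. \emph{Math. Program.}, 127, 2011.
\bibitem[d'Aspremont and El~Karoui(2010)]{dAEK10} A. d'Aspremont and N. El~Karoui. Weak
recovery conditions from graph partitioning bounds and order statistics. arXiv:1004.5151, 2010.
\bibitem[Forster(2002)]{Fo02} J. Forster. A linear lower bound on the unbounded error
probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.
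\bibitem[Garnaev and Gluskin(1984)]{GG84} A. Garnaev and E. Gluskin. The widths of a
Euclidean ball. \emph{Dokl. Akad. Nauk SSSR}, 277, 1984.
\bibitem[Gluskin(1986)]{Gl86} E. Gluskin. The octahedron is badly approximated by random
subspaces. \emph{Funct. Anal. Appl.}, 20, 1986.
\bibitem[Juditsky and Nemirovski(2011)]{JN11} A. Juditsky and A. Nemirovski. On verifiable
sufficient conditions for sparse signal recovery via $\ell_1$ minimization.
\emph{Math. Program.}, 127, 2011.
\bibitem[Kabatiansky and Levenshtein(1978)]{KL78} G. Kabatiansky and V. Levenshtein. Bounds
for packings on a sphere and in space. \emph{Probl. Inf. Transm.}, 14, 1978.
\bibitem[Kashin(1977)]{Ka77} B. Kashin. The widths of certain finite-dimensional sets and
classes of smooth functions. \emph{Izv. Akad. Nauk SSSR}, 41, 1977.
\bibitem[Larsen and Nelson(2017)]{LN17} K.~G. Larsen and J. Nelson. Optimality of the
Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.
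\bibitem[Macaulay(1927)]{Ma27} F.~S. Macaulay. Some properties of enumeration in the theory
of modular systems. \emph{Proc. London Math. Soc.}, 26, 1927.
\bibitem[Raghavendra and Tan(2012)]{RT12} P. Raghavendra and N. Tan. Approximating CSPs
with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Tropp(2008)]{Tr08} J. Tropp. On the conditioning of random subdictionaries.
\emph{Appl. Comput. Harmon. Anal.}, 25, 2008.
\bibitem[Wocjan and Beth(2005)]{WB05} P. Wocjan and T. Beth. New construction of mutually
unbiased bases in square dimensions. \emph{Quantum Inf. Comput.}, 5, 2005.
\end{thebibliography}}
\end{document}
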